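# A CRITICAL TEMPERATURE FOR THE ESTIMATION OF GAUSSIAN RANDOM FIELDS OBSERVED THROUGH A DEFORMED TEMPLATE

Claude

*Autonomous unpublished manuscript*

> A vector-valued Gaussian field on the unit cube of $R^d$, whose energy has principal part $\int|\nabla^m u|^2$ with $m>d/2$, is observed in Gaussian noise on a regular grid through one smooth, compactly supported sensor. The noiseless image confines each value of the field to a level set. We find which points of these sets the posterior selects, at temperature $T\ge0$, as the grid is refined. For a fixed prior, a single-peaked sensor and a true field of finite energy, it selects the flattest points if $T>d/2m$ and the steepest if $T<d/2m$. If instead the true field is drawn from the prior, the ordinary posterior recovers the true slope, but its mode still selects the steepest points. For a true field of finite energy and a prior shrinking at the usual nonparametric rate, the posterior concentrates on the minimizers of an explicit functional, with no assumption on the level sets. At $T=d/2m$ this functional is a multiple of the energy.

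*AMS subject classifications.* Primary 60G60; secondary 62G20, 62M40.

*Key words and phrases.* Gaussian random fields, deformable templates, posterior inconsistency, Weyl's law.

**1. Introduction.** This paper concerns the following estimation problem. An image $r_0(x+U(x))$ is obtained by deforming a known template $r_0$, and is observed in noise at $q$ pixels. The displacement $U$ has a Gaussian prior with energy $B$. This is the model of Amit, Grenander and Piccioni (1991). Amit and Piccioni (1991) constructed a Markov process which samples its posterior distribution for each fixed $q$. They stressed that a sample provides a correspondence between template and image as well as a restored image. We ask what this correspondence is when $q$ is large.

Each pixel gives one number, while $U(x)$ is a vector. Even the noiseless image only places $x+U(x)$ on a level set of $r_0$. Finite-dimensional models suggest that the posterior should remain spread over the compatible deformations [see Hwang (1980) and Moon and Schorfheide (2012)]. Regularization theory suggests that its mode should approach a compatible deformation of least energy [see Engl, Kunisch and Neubauer (1989)].

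Both expectations fail. Take a smooth planar template with one peak and homothetic, noncircular elliptical level curves, and let the true image be the template itself. As $q\to\infty$, a posterior sample collapses the object onto its major axis. The maximum a posteriori (MAP) estimator collapses it onto its minor axis. Both restore the image correctly.

We work on the unit cube, with a smooth, compactly supported scalar sensor and an energy with principal part $\int|\nabla^mu|^2$. Put $\theta=d/2m<1$. The posterior is considered at every temperature $T\ge0$, where $T=1$ gives the ordinary posterior and $T=0$ the MAP estimator. The true field is a field of finite energy plus $\tau$ times a sample from the prior. For a fixed prior and a single-peaked sensor, Theorem 1 shows that at most pixels the posterior selects, within the correct level set, points whose slope $a$ minimizes

$$(T-\theta)a^{2\theta}+\theta\tau^2a_0^2a^{2\theta-2}.$$

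Here $a_0$ is the slope at the true point. The value $a=a_0$ is stationary only if $T=\theta+(1-\theta)\tau^2$. At any other temperature the posterior excludes a neighborhood of the truth, whether or not the sensor is single-peaked, provided the slope has a nonzero derivative along the level set at some true point (Corollary 1).

For $\tau=0$ we also treat a prior multiplied by a constant times $q^{-d/(4m+2d)}$. This is the scaling used in the contraction theory of nonlinear inverse problems. The effect is then of the same order as the energy, and Theorem 2 identifies the limit for every sensor in our class. At $T=\theta$ the effect cancels and the deformations of least energy are selected.

The mechanism is the following. The data resolve about $q^\theta$ modes of a fixed prior. Integrating these modes out gives a determinant which favors small slopes. Fitting them to the noise gives a gain which favors large slopes. By Weyl's law the two terms are proportional, with weights $T$ and $\theta$. The main work is to justify this linearization uniformly, since the posterior leaves every compact set of continuous fields in examples such as the one above.

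Several earlier results are related. MAP estimators for these fields were studied by Dembo and Zeitouni (1990), and their consistency by Dashti, Law, Stuart and Voss (2013). Budhiraja, Dupuis and Maroulas (2010) obtain the usual variational problem of image matching when the prior and the noise are both small and the data have fixed dimension. The contraction theorems of Giordano and Nickl (2020) and Nickl (2023) recover the field when the forward map is injective. Pardoux and Zeitouni (2005) prove quenched large deviations for a scalar signal in small observation noise.

The separate effects also have precedents. Selection by a transverse determinant is the "miniwell" effect of Helffer and Sjöstrand (1986). That the roughness of observations carries information is known in filtering [see Crisan, Kouritzin and Xiong (2009)]. Joint maximization is known to fail for templates and hyperparameters [see Allassonnière, Amit and Trouvé (2007) and Dunlop, Helin and Stuart (2020)], and posterior inconsistency goes back at least to Diaconis and Freedman (1986). We know of no earlier form of the selection rule or of the critical temperature.

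**2. The observation model.** Let $D=(0,1)^d$, let $n\ge2$, and let $m>d/2$ be an integer. Let $V$ be a closed subspace with $[H_0^m(D)]^n\subset V\subset[H^m(D)]^n$. Let $B$ be a scalar product on $V$, equivalent to the Sobolev one, such that

$$\Big|B(u,u)-\int_D|\nabla^mu|^2\Big|\le C\|u\|_{H^m}\|u\|_{H^{m-1}}.\tag{1}$$

Here $\nabla^mu$ is the full tensor of derivatives of order $m$. An example with $d\le3$ and $m=2$ is the squared $L^2$ norm of the Laplacian on $[H^2\cap H_0^1]^n$. Let $X$ be the centered Gaussian field with energy $B$. By the Sobolev embedding and Kolmogorov's criterion, there is $\alpha>0$ with $V\subset C^\alpha$ and $E\|X\|_{C^\alpha}<\infty$.

The pixels $x_1,\dots,x_q$ are the centers of a partition of $D$ into $q$ congruent cubes. We identify a function with its vector of pixel values when convenient, and write

$$|f|_q^2=\sum_i|f(x_i)|^2,\qquad\langle f\rangle=q^{-1}\sum_if(x_i).$$

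The sensor is a function $g\in C_c^\infty(R^d\times R^n)$. For a template, $g(x,z)=r_0(x+z)/\sigma$ when $x\in\overline D$, where $\sigma$ is the noise level. Let $g'$ be the gradient of $g$ in $z$, and call $|g'|$ the *slope*. Put $g[u](x)=g(x,u(x))$, and define $g'[u]$ likewise. The data are

$$y_i=g[U_0](x_i)+\eta_i,$$

where the $\eta_i$ are independent standard Gaussian variables, independent of $U_0$.

The prior is the law of $\beta^{-1/2}X$. Set

$$\theta=d/2m,\qquad\omega=(q/\beta)^\theta,\qquad\ell=\omega^{-1/d},\qquad\rho=\omega/q,\qquad\|u\|^2=\beta B(u,u).$$

Fix $u_0\in V$. We consider two cases.

**(F)** *Fixed prior.* Here $\beta=1$ and $U_0=u_0+\tau X_0$, where $\tau\ge0$ and $X_0$ is a copy of $X$. We put $\lambda=0$.

**(S)** *Shrinking prior.* Here $\beta=\lambda\omega$ for a fixed $\lambda>0$, so that $\beta$ is a constant times $q^{d/(2m+d)}$. We take $\tau=0$ and $U_0=u_0$.

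In both cases $\ell$ and $\rho$ decay like powers of $q$. Up to a term independent of $u$, the log-likelihood is

$$L(u)=\Delta\cdot\eta-\tfrac12|\Delta|_q^2,\qquad\Delta=g[u]-g[U_0].$$

For $T>0$, let $\gamma_T$ be the law of $(T/\beta)^{1/2}X$. The posterior at temperature $T$ and its free energy are

$$P_T^y(du)=e^{(L(u)-G_T)/T}\gamma_T(du),\qquad G_T=T\log\int e^{L/T}d\gamma_T.$$

For $T=0$, put $G_0=\max_V(L(u)-\frac12\|u\|^2)$. The maximum is attained because $V$ embeds compactly in the continuous fields. Let $P_0^y$ be the unit mass at any measurably chosen maximizer.

All limits are taken as $q\to\infty$. The positive constants $C,c$ do not depend on $q$ and may change from line to line. We put $\Lambda=\log q$, and $\tilde O(t)$ denotes a quantity bounded by $t$ times a fixed power of $\Lambda$. The statement $A\le o_P(\omega)$ means that $P(A>\varepsilon\omega)\to0$ for every $\varepsilon>0$. For standard Gaussian facts, such as the Cameron–Martin formula and Borell's inequality, see Bogachev (1998).

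**3. The finite-dimensional approximations.** For $j^d\le q$, let $\mathcal Q_j$ be the partition of $D$ into $j^d$ congruent half-open cubes. Let $\pi_j$ be the $L^2$ projection onto the piecewise polynomials of degree less than $m$. The Sobolev and Poincaré inequalities on each cube give

$$\sum_{Q\in\mathcal Q_j}\sup_Q|u-\pi_ju|^2\le Cj^{d-2m}B(u,u).\tag{2}$$

Each cube contains at most $Cq/j^d$ pixels, and $\beta=q\ell^{2m}$. Hence

$$\|u-\pi_ju\|_\infty^2\le C\rho(j\ell)^{d-2m}\|u\|^2,\qquad|u-\pi_ju|_q^2\le C(j\ell)^{-2m}\|u\|^2.\tag{3}$$

We regard covariances as operators on $(V,\|\cdot\|)$, so that the prior has covariance $I$. Let $w$ be centered Gaussian with covariance at most $CI$. By (3), the covariance matrix of the pixel values of $w-\pi_jw$ has norm at most $C(j\ell)^{-2m}$ and trace at most $Cj^d(j\ell)^{-2m}$. Therefore

$$\log E\exp\{c(j\ell)^{2m}|w-\pi_jw|_q^2\}\le j^d.\tag{4}$$

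Now fix $k=\lfloor\ell^{-1}\Lambda^{-2}\rfloor$. Let $R$ be the covariance corresponding to the energy

$$\|u\|_R^2=\|u\|^2+\beta k^{2m}\int|\pi_ku|^2.$$

Then $q^{-C}I\le R\le I$, and $I-R$ has rank $h\le Ck^d=o(\omega/\Lambda)$. By (2) and interpolation, uniformly in $q$,

$$\|u\|_R^2\asymp\beta\sum_{i=0}^mk^{2(m-i)}\int|\nabla^iu|^2.\tag{5}$$

Since $\sum_Q\sup_Q|\pi_ku|^2\le Ck^d\int|\pi_ku|^2$, the bounds (3) hold for $j=k$ with $u$ in place of $u-\pi_ku$ and $\|u\|_R$ in place of $\|u\|$. So if $w$ has covariance at most $CR$, the covariance matrix of its pixel values has norm $\tilde O(1)$, and

$$\sup_xE|w(x)|^2=\tilde O(\rho),\qquad\log E\exp\{c(k\ell)^{2m}|w|_q^2\}\le k^d.\tag{6}$$

The prior field is the sum of independent fields with covariances $I-R$ and $R$. The first lies in a space of dimension $h$. Enlarging the probability space, we accordingly write

$$U_0=v_0+\tau w_0,$$

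where $w_0$ has covariance $R$ and is independent of $v_0$. Since $v_0=E(U_0\mid v_0)$, the bounds

$$\|v_0\|_{C^\alpha}\le C,\qquad\|v_0-u_0\|^2\le Ck^d\tag{7}$$

hold with probability as close to one as we wish if $C$ is large. In the estimates below we condition on $v_0$ and treat it as a deterministic sequence satisfying (7). By (6), $\max_i|w_0(x_i)|\to0$ in probability.

Call a uniformly bounded sequence of functions $a=a^{(q)}:\overline D\to R^n$ *slowly varying* if

$$j^{-d}\sum_{Q\in\mathcal Q_j}\operatorname{osc}_Qa\to0$$

whenever $j\ell$ tends to a finite positive limit.

LEMMA 1. *If $v=v^{(q)}\in V$ and $\|v\|^2=\tilde O(\omega)$, then $g'[v]$ is slowly varying.*

PROOF. Let $j'=\lceil\ell^{-(1+\theta)/2}\rceil$. By (2), the average over $Q\in\mathcal Q_{j'}$ of $\sup_Q|v-\pi_{j'}v|^2$ is $\tilde O(\ell^{m-d/2})$, which tends to zero. Also $j'/j\to0$, so all but a vanishing fraction of the cubes of $\mathcal Q_j$ lie inside cubes of $\mathcal Q_{j'}$.

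After rescaling, it therefore suffices to consider the functions $g'(x,P(\cdot))$ on the unit cube, where $x\in\overline D$ and $P$ is any polynomial map of degree less than $m$. We claim that their mean oscillation over a grid tends to zero with the mesh, uniformly in $x$ and $P$.

Suppose a sequence $P_i$ violates this. If it has a bounded subsequence, the corresponding functions are equicontinuous, a contradiction. Otherwise a subsequence of the normalized polynomials converges to some $P\ne0$. As $g'$ has compact support, the functions eventually vanish on $\{|P|>\varepsilon\}$. The measure of $\{|P|\le2\varepsilon\}$ tends to zero with $\varepsilon$, which is again a contradiction. □

**4. The linearized model.** For a weight $a$, define $S_a:V\to R^q$ and a $q\times q$ matrix $K_a$ by

$$S_au=(a(x_i)\cdot u(x_i))_{i\le q},\qquad K_a=S_aRS_a^*.$$

Let $c_d$ be $(2\pi)^{-d}$ times the volume of the unit ball of $R^d$, and put

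$$\kappa=\frac{\pi c_d}{2\sin\pi\theta}.$$

We use Weyl's law in the following form. The form $\int|\nabla^mu|^2$ on scalar $H_0^m(D)$, or on $H^m(D)$, has $c_dt^\theta+o(t^\theta)$ eigenvalues below $t$ relative to $L^2(D)$, as $t\to\infty$ [see Métivier (1977) and Birman and Solomjak (1980)]. The next proof is the classical bracketing argument, applied to weights which depend on $q$.

LEMMA 2. *If $a$ and $b$ are slowly varying and $t,s\ge0$ are fixed, then*

$$\log\det(I+tK_a+sK_b)=2\kappa\omega\big\langle(t|a|^2+s|b|^2)^\theta\big\rangle+o(\omega).$$

PROOF. The matrix $tK_a+sK_b$ corresponds to the single weight $(\sqrt t\,a,\sqrt s\,b)$ on $V\oplus V$. So we may take $t=1$ and $s=0$.

Let $N(r)$ be the largest dimension of a subspace of $V$ on which $|S_au|_q^2>r\|u\|^2$ for $u\ne0$. The number of eigenvalues of $K_a$ above $r$ lies between $N(r)-h$ and $N(r)$. Always $N(r)\le q$, and $N(r)=0$ for $r>C\ell^{-2m}$. In the remaining range, apply (3) on the kernel of $\pi_j$, with $j\ell$ of order $r^{-1/2m}$. This gives

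$$N(r)\le C\omega r^{-\theta},\qquad r>0.\tag{8}$$

The log-determinant is the integral of the eigenvalue counting function against $dr/(1+r)$, and $\int_0^\infty r^{-\theta}(1+r)^{-1}dr=\pi/\sin\pi\theta$. By dominated convergence it is enough to prove, for fixed $r$, that

$$N(r)=c_d\,\omega r^{-\theta}\langle|a|^{2\theta}\rangle+o(\omega).\tag{9}$$

By (1) and compactness, the ratio of $B(u,u)$ to $\int|\nabla^mu|^2$ is within $\varepsilon$ of 1 on a subspace of finite codimension independent of $q$. We may therefore replace $B$ by the latter form. Fix a large $\mu$ and let $j=\lfloor1/(\mu\ell)\rfloor$. The space $V$ lies between the direct sums of the spaces $[H_0^m(Q)]^n$ and of the spaces $[H^m(Q)]^n$, $Q\in\mathcal Q_j$. On $Q$, rescaled to the unit cube, the inequality defining $N(r)$ becomes

$$\int(a\cdot u)^2d\nu_Q>r(j\ell)^{2m}\int|\nabla^mu|^2.$$

Here $\nu_Q$ gives mass $j^d/q$ to each rescaled pixel. It converges weakly to Lebesgue measure, uniformly in $Q$.

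On all but $o(j^d)$ cubes, $a$ is within $o(1)$ of a constant $a_Q$. The unit ball of $H^m$ is bounded and equicontinuous, so on these cubes the left side equals $\int(a_Q\cdot u)^2+o(1)\|u\|_{H^m}^2$. Rotate $a_Q$ to the first axis. By Weyl's law, for either boundary condition and all large $q$, the cube contributes

$$c_d(|a_Q|^2/r)^\theta\mu^d+o(\mu^d)$$

dimensions. The error refers to $\mu\to\infty$ and is uniform for bounded $a_Q$. Each exceptional cube contributes at most a constant depending on $\mu$ and $r$. Summing over the cubes and letting $\mu\to\infty$ gives (9). □

For numbers $a,b\ge0$ and $0<s<1$, define

$$F_{T,s}(a,b)=Ta^{2\theta}-\theta(a^2+sb^2)^\theta+\theta b^2(a^2+sb^2)^{\theta-1},$$

with $F_{T,s}(0,0)=0$. These functions are continuous. As $s\downarrow0$ they increase to

$$F_T(a,b)=(T-\theta)a^{2\theta}+\theta b^2a^{2\theta-2},$$

where $F_T(0,0)=0$ and $F_T(0,b)=\infty$ for $b>0$. The function $F_T$ is continuous on each cone $\{b\le Ca\}$.

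Returning to weights $a,b$, put $Y=\eta+S_bw_0$ and $J_s=(I+K_a+sK_b)^{-1}$. For $\zeta\in R^q$, let

$$\Psi(a,\zeta)=-\tfrac T2\log\det(I+K_a)+\tfrac12|\eta|_q^2-\tfrac12(Y+\zeta)\cdot J_0(Y+\zeta).$$

If $T>0$ and $w$ has covariance $TR$, Gaussian integration over $w$ gives

$$E_w\exp\Big\{\frac{|\eta|_q^2-|Y+\zeta-S_aw|_q^2}{2T}\Big\}=e^{\Psi(a,\zeta)/T}.\tag{10}$$

LEMMA 3. *Let $a$ and $b$ be deterministic and slowly varying, and let $T\ge0$.*

(a) *For $0<s<1$ and $\varepsilon>0$ there is $c>0$ such that, for large $q$ and every $\zeta$,*

$$P\big\{\Psi(a,\zeta)>-\kappa\omega\langle F_{T,s}(|a|,|b|)\rangle+\varepsilon\omega\big\}\le e^{-c\omega}.$$

*The constant $c$ depends on the weights only through their uniform bounds.*

(b) *If $|b|\le C|a|$ and $K_b\le CK_a$, then*

$$\Psi(a,0)\ge-\kappa\omega\langle F_T(|a|,|b|)\rangle-o_P(\omega).$$

PROOF. The left side in Lemma 2 is concave in $(t,s)$. The average on the right has locally bounded second derivatives for $t,s>0$, uniformly in $q$. So the asymptotic formula may be differentiated, and

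$$\begin{aligned}\operatorname{tr}J_sK_a&=2\kappa\theta\omega\big\langle|a|^2(|a|^2+s|b|^2)^{\theta-1}\big\rangle+o(\omega),\\ \operatorname{tr}J_sK_b&=2\kappa\theta\omega\big\langle|b|^2(|a|^2+s|b|^2)^{\theta-1}\big\rangle+o(\omega).\end{aligned}\tag{11}$$

The first formula also holds for $s=0$.

Let $\Xi_s=|\eta|_q^2-Y\cdot J_sY$. Its mean is $\operatorname{tr}J_sK_a-(1-s)\operatorname{tr}J_sK_b$. As a quadratic form in a standard Gaussian vector, it has a matrix whose blocks are, up to sign and transposition,

$$I-J_s,\qquad J_sK_b^{1/2},\qquad K_b^{1/2}J_sK_b^{1/2}.$$

Now $\|J_s^{1/2}K_b^{1/2}\|^2\le1/s$. By (11), this matrix therefore has bounded norm and squared Hilbert–Schmidt norm $O(\omega)$. The Hanson–Wright inequality [see Rudelson and Vershynin (2013)] gives $P(|\Xi_s-E\Xi_s|>\varepsilon\omega)\le2e^{-c\omega}$.

Since $J_0\ge J_s$, for $\zeta\ne0$ we have

$$(Y+\zeta)\cdot J_0(Y+\zeta)\ge Y\cdot J_sY-\frac{(Y\cdot J_s\zeta)^2}{\zeta\cdot J_s\zeta}.$$

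The last term is the square of a centered Gaussian variable. Its variance is at most $1/s$, because $s(I+K_b)\le J_s^{-1}$. Part (a) now follows from Lemma 2 and (11).

In (b) we have $J_0\le(1+Cs)J_s$. Letting $s\downarrow0$ in (11) gives

$$\operatorname{tr}J_0K_b\le2\kappa\theta\omega\langle|b|^2|a|^{2\theta-2}\rangle+o(\omega).$$

This is the required lower bound on $E\Xi_0$. The variance of $\Xi_0$ is $O(\omega)$ as before, since $\|J_0^{1/2}K_b^{1/2}\|\le C$. □

Because (a) holds for every slowly varying sequence, it holds uniformly over any family of weights all of whose sequences are slowly varying.

**5. The free energy.** Define the cost of the value $z$ at the point $x$ by

$$f_T(x,z)=F_T\big(|g'(x,z)|,\ \tau|g'[U_0](x)|\big)\qquad\text{if }g(x,z)=g[U_0](x),$$

and $f_T(x,z)=\infty$ otherwise. Put

$$\mathcal E_T(u)=\frac\lambda2B(u,u)+\kappa\int_Df_T(x,u(x))\,dx,$$

the first term being omitted in case (F). For $0<s<1$ and continuous $u$ we also use

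$$\begin{aligned}f_{T,s}(x,z)&=F_{T,s}\big(|g'(x,z)|,\tau|g'[U_0](x)|\big)+s^{-1}\big(g(x,z)-g[U_0](x)\big)^2,\\ B_s(u)&=\min\Big\{s^{-1},\ \inf_{v\in V}\big[(1-s)B(v,v)+s^{-1}\|u-v\|_\infty\big]\Big\},\\ \mathcal E_{T,s}(u)&=\frac\lambda2B_s(u)+\kappa\langle f_{T,s}(\cdot,u(\cdot))\rangle.\end{aligned}$$

For fixed $s$ these are bounded by deterministic constants. The function $f_{T,s}$ is uniformly continuous and increases to $f_T$ as $s\downarrow0$. The functional $B_s$ is Lipschitz in the supremum norm.

Let $T>0$. Write a sample from $\gamma_T$ as $u=v+w$, where $v$ and $w$ have covariances $T(I-R)$ and $TR$ and are independent of each other and of the data. Let $E'$ and $P'$ refer to $(v,w)$ alone. Call an event $\mathcal A$, which may also involve the data, *negligible* if

$$E'[1_{\mathcal A}e^{L(u)/T}]\le e^{-\omega\Lambda}$$

with probability tending to one.

LEMMA 4. *Every event of joint probability at most $\exp(-\omega\Lambda^{d+3})$ is negligible. So is the event $\{|\Delta|_q^2>\omega\Lambda^{d+3}\}$.*

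PROOF. We show that for fixed $t>0$, with probability tending to one,

$$E'\exp\{t\,\Delta\cdot\eta-\tfrac t4|\Delta|_q^2\}\le\exp(\omega\Lambda^{d+2}).\tag{12}$$

The first assertion then follows by taking $t=2/T$ and using the Cauchy–Schwarz and Markov inequalities. The second follows by taking $t=1/T$.

The exponent in (12) is at most $t|\eta|_q^2$, and $P'(\|u\|_\infty>q)\le e^{-cq^2}$. So we may assume $\|u\|_\infty\le q$. Let $j=\lceil\Lambda/\ell\rceil$. Round the coefficients of $\pi_ju$ to obtain $\bar u$ with $\|\bar u-\pi_ju\|_\infty\le1/q$, taking at most $\exp(Cj^d\Lambda)$ values.

For each value, $\bar\Delta=g[\bar u]-g[U_0]$ satisfies $E\exp\{\frac14\bar\Delta\cdot\eta-\frac1{32}|\bar\Delta|_q^2\}=1$. By a union bound, with probability tending to one,

$$\bar\Delta\cdot\eta-\tfrac18|\bar\Delta|_q^2\le C\omega\Lambda^{d+1}$$

for all values simultaneously. With $\delta=g[u]-g[\bar u]$, it follows that

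$$\Delta\cdot\eta-\tfrac14|\Delta|_q^2\le C\omega\Lambda^{d+1}+\delta\cdot\eta+\tfrac14|\delta|_q^2.$$

The mean over $\eta$ of $\exp\{t\delta\cdot\eta+\frac t4|\delta|_q^2\}$ is at most $C\exp(C|u-\pi_ju|_q^2)$. Since $j\ell\to\infty$, (4) bounds the expectation of this by $C\exp(j^d)$. Markov's inequality gives (12). □

PROPOSITION 1. *Fix $0<s<1$. For $T>0$,*

$$T\log\int\exp\big\{[L(u)+\omega\mathcal E_{T,s}(u)]/T\big\}\gamma_T(du)\le o_P(\omega).\tag{13}$$

*Moreover,*

$$\sup_{u\in V}\big[L(u)-\tfrac12\|u\|^2+\omega\mathcal E_{0,s}(u)\big]\le o_P(\omega).\tag{14}$$

PROOF. Since $\mathcal E_{T,s}$ is bounded, negligible events may be discarded in (13). Let $j=\lceil(q\omega)^{1/2d}\rceil$ and $\tilde w=\pi_jw$. Thus $j^d\sim\omega\rho^{-1/2}$. By (4), (6), the chi-square tail bound and Lemma 4, we may assume

$$\|v\|^2+|w|_q^2=\tilde O(\omega),\qquad|w-\tilde w|_q^2\le\omega q^{-c},\tag{15}$$

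and also $|\Delta|_q^2=\tilde O(\omega)$. In case (S) we may further assume $\|w\|_\infty\le1/\Lambda$. This follows from Borell's inequality, since $E'\|w\|_\infty\le C\beta^{-1/2}$, the pointwise variance is $\tilde O(\rho)$, and $\omega\rho\le q^{-c}$ in that case.

We first linearize the sensor, absorbing the places where this fails into a small family of shifts. Call $Q\in\mathcal Q_j$ *bad* if $\sup_Q|\tilde w|>\rho^{1/8}$. Each cube contains a regular grid of about $\rho^{-1/2}$ pixels. Equivalence of norms on polynomials gives

$$\sum_Q\sup_Q|\tilde w|^2\le C\rho^{1/2}|\tilde w|_q^2=\tilde O(\omega\rho^{1/2}).$$

So there are $\tilde O(\omega\rho^{1/4})$ bad cubes. Let $\bar w$ vanish on the other cubes, and on the bad cubes let it be a rounding of $\tilde w$ with error at most $1/q$. Let $\bar v$ be a point within $1/q$ of $v$ in the supremum norm, chosen from a net of $\exp(Ch\Lambda)$ points in the $h$-dimensional ball allowed by (15). Put

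$$a=g'[\bar v],\qquad\zeta=g[v_0]-g[\bar v+\bar w]+S_a\bar w.$$

The pairs $(a,\zeta)$ range over a deterministic set $\mathcal N$ with $\log|\mathcal N|=o(\omega)$. By Lemma 1, every sequence of the weights $a$ is slowly varying.

Define $\delta$ by $g[u]=g[v_0]-\zeta+S_aw+\delta$. On bad cubes use the Lipschitz property of $g$, and on the others use Taylor's formula. At every pixel,

$$|\delta|\le C\big(|w-\tilde w|+\rho^{1/8}|\tilde w|+1/q\big).$$

Thus $|\delta|_q^2\le\omega q^{-c}$. The vector $\delta$ depends only on $(v,w)$. By Lemma 4 we may therefore also assume $|\delta\cdot\eta|\le\omega q^{-c/4}$.

For the true field take $b=\tau g'[v_0]$, which is slowly varying by (7). Then

$$g[U_0]=g[v_0]+S_bw_0+\delta_0,\qquad E|\delta_0|_q^2\le\omega q^{-c},\tag{16}$$

by (6), and $\delta_0$ is independent of $\eta$. Expanding the square gives

$$L(u)=\tfrac12|\eta|_q^2-\tfrac12|Y+\zeta-S_aw|_q^2+(\delta-\delta_0)\cdot(\eta-\Delta)+\tfrac12|\delta-\delta_0|_q^2.\tag{17}$$

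The last two terms are $o_P(\omega)$, uniformly over the retained $(v,w)$.

Next, $\langle|u-\bar v|^2\rangle$ and $\langle\Delta^2\rangle$ tend to zero uniformly. Also $\lambda\omega B_s(u)\le(1-s)\|v\|^2+o(\omega)$. Hence

$$\omega\mathcal E_{T,s}(u)\le\tfrac12(1-s)\|v\|^2+\kappa\omega\langle F_{T,s}(|a|,|b|)\rangle+o_P(\omega).$$

Sum over $\mathcal N$, and then integrate over all $(v,w)$. We have $E'\exp\{(1-s)\|v\|^2/2T\}\le s^{-h/2}$. By (10), the retained part of the integral in (13) is at most

$$e^{o_P(\omega)}s^{-h/2}\sum_{(a,\zeta)\in\mathcal N}\exp\big\{[\Psi(a,\zeta)+\kappa\omega\langle F_{T,s}(|a|,|b|)\rangle]/T\big\}.$$

Lemma 3(a) and a union bound prove (13).

To prove (14), let $\xi$ be centered Gaussian with energy $\|\cdot\|^2+|\cdot|_q^2$. The eigenvalues $r_i$ of $|\cdot|_q^2$ relative to $\|\cdot\|^2$ obey the counting bound (8). Thus $E|\xi|_q^2=\sum r_i/(1+r_i)\le C\omega$. The relative entropy of the law of $\xi$ with respect to $\gamma_1$ is at most $\frac12\sum\log(1+r_i)\le C\omega$. For any $u\in V$, Jensen's inequality bounds the left side of (13) from below by

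$$E_\xi\big[L(u+\sqrt T\xi)+\omega\mathcal E_{T,s}(u+\sqrt T\xi)\big]-\tfrac12\|u\|^2-CT\omega.$$

Since $\xi$ is centered, Taylor's formula gives

$$E_\xi L(u+\sqrt T\xi)\ge L(u)-CT\sum_i(1+|\eta_i|)E|\xi(x_i)|^2.$$

The sum is independent of $u$ and $T$ and has mean $O(\omega)$. Also $E\langle|\xi|^2\rangle\to0$, and $E\|\xi\|_\infty\to0$ in case (S). So $E_\xi\mathcal E_{T,s}(u+\sqrt T\xi)\ge\mathcal E_{0,s}(u)-o(1)$, uniformly in $u$. Letting $q\to\infty$ and then $T\downarrow0$ proves (14). □

We turn to the lower bound. If $g'[U_0](x)\ne0$, let $\mathcal L(x)$ be the connected component containing $U_0(x)$ of

$$\{z:g(x,z)=g[U_0](x),\ g'(x,z)\ne0\}.$$

Otherwise let $\mathcal L(x)=\{U_0(x)\}$. Put $f_T^*(x)=\inf_{z\in\mathcal L(x)}f_T(x,z)$, and define

$$\mathcal E_T^*=\kappa\int_Df_T^*\,dx\quad\text{in case (F)},\qquad\mathcal E_T^*=\min_V\mathcal E_T\quad\text{in case (S)}.$$

The minimum exists by compactness of the embedding of $V$ in the continuous fields.

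PROPOSITION 2. *For every $T\ge0$, $G_T\ge-\omega\mathcal E_T^*-o_P(\omega)$.*

PROOF. Consider the vector fields $Z=(\partial_ig)\partial_l-(\partial_lg)\partial_i$ in the variable $z$, with $x$ as a parameter. Call $\Phi(x,z)$ a *sliding* if it is a finite composition of maps $z\mapsto\exp(\chi(x)Z)z$ with $\chi\in C_c^\infty(D)$. A sliding is smooth and preserves $g$. It is the identity for $x$ near $\partial D$ and for large $z$, and $D_z\Phi$ is bounded with bounded inverse.

We first prove

$$G_T\ge-\omega\mathcal E_T(u_*)-o_P(\omega).\tag{18}$$

In case (F), $u_*=\Phi(\cdot,U_0)$ for a fixed sliding $\Phi$. In case (S), $u_*$ is a minimizer of $\mathcal E_T$.

In case (S) put $u_1=u_*$, $a=g'[u_1]$ and $b=0$. In case (F) put $u_1=\Phi(\cdot,v_0)$ and $a=g'[u_1]$. Moser's estimate bounds $\|\Phi(\cdot,v)\|_{H^m}$ by $C(1+\|v\|_{H^m})$ when $v$ is uniformly bounded [see Taylor (2011), Chapter 13]. Since $u_1-v_0$ vanishes near $\partial D$, we have $u_1\in V$, and (7) gives $\|u_1\|^2=o(\omega)$.

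To define $b$ in case (F), let $M=D_z\Phi(\cdot,v_0)$, so that $g'[v_0]=M^{\mathsf T}a$. The matrix $M$ is uniformly Hölder and equals the identity near $\partial D$. Mollify it at scale $1/k$. The result $\tilde M$ satisfies $\|M-\tilde M\|_\infty\le Ck^{-\alpha}$ and $|\nabla^i\tilde M|\le Ck^i$ for $i\le m$. Put $b=\tau\tilde M^{\mathsf T}a$. By (5), multiplication by $\tilde M$ is uniformly bounded on $(V,\|\cdot\|_R)$. As $S_bu=\tau S_a(\tilde Mu)$, we obtain $K_b\le CK_a$.

In both cases, then, $g[u_1]=g[v_0]$, formula (16) holds, and the weights satisfy the hypotheses of Lemma 3(b).

Let $\hat w=RS_a^*J_0Y$ and $w=\hat w+\sqrt T\xi$. Here $\xi$ is now an independent centered Gaussian field with energy $\|\cdot\|_R^2+|S_a\cdot|_q^2$. Let $H$ be the relative entropy of its law with respect to the centered Gaussian law with covariance $R$. Completing the square gives

$$\Psi(a,0)=\tfrac12E_\xi\big[|\eta|_q^2-|Y-S_aw|_q^2\big]-\tfrac12\|\hat w\|_R^2-TH.\tag{19}$$

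The Gaussian law with covariance $R$ has density at most $(\det R)^{-1/2}=e^{o(\omega)}$ with respect to $\gamma_1$. Jensen's inequality, applied with the law of $u_1+w$ given the data, therefore yields

$$G_T\ge E_\xi L(u_1+w)-\tfrac12\|u_1+\hat w\|^2-TH-o(\omega).\tag{20}$$

For $T=0$ this holds by the definition of $G_0$.

The covariance of $Y$ has norm $\tilde O(1)$, and $R^{1/2}S_a^*J_0^2S_aR^{1/2}\le I$. Hence $\hat w$ and $w$ have covariances at most $\tilde O(1)R$. The scalar product of $u_1$ and $\hat w$ in $V$ thus has variance $\tilde O(\omega)$, and

$$\|u_1+\hat w\|^2\le\|u_1\|^2+\|\hat w\|_R^2+o_P(\omega).\tag{21}$$

Put $\delta=g[u_1+w]-g[u_1]-S_aw$. By (6), $E|\delta|_q^2=\tilde O(\omega\rho)$. Identity (17) holds for $u=u_1+w$ with $\zeta=0$, and $E|\Delta|_q^2=\tilde O(\omega)$. So all its error terms are $o(\omega)$ in $L^1$, except possibly $\delta\cdot\eta$. This term needs an argument because $w$ depends on $\eta$.

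We use the Gaussian divergence inequality [see Nualart (2006), Section 1.3],

$$E(\delta\cdot\eta-\operatorname{div}\delta)^2\le E|\delta|_q^2+E\|\nabla\delta\|_{HS}^2,$$

where the derivatives are taken in $\eta$. We have

$$\partial\delta_i/\partial\eta_l=\big(g'[u_1+w]-a\big)(x_i)\cdot A_{il},\qquad A_{il}=\partial\hat w(x_i)/\partial\eta_l.$$

The first factor has mean square $\tilde O(\rho)$. Each of the $n$ components of the deterministic matrix $A$ has the form $(S_eR^{1/2})(R^{1/2}S_a^*J_0)$, with $e$ a coordinate vector. Both factors have squared Hilbert–Schmidt norm $\tilde O(\omega)$, so the product has trace norm $\tilde O(\omega)$. This bounds both $\sum_i|A_{ii}|$ and $\|A\|_{HS}$. Consequently

$$E|\delta\cdot\eta|=\tilde O(\omega\rho^{1/2})=o(\omega).$$

Combining (19)–(21) with Lemma 3(b), we get

$$G_T\ge-\tfrac12\|u_1\|^2-\kappa\omega\langle F_T(|a|,|b|)\rangle-o_P(\omega).$$

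At the pixels, $a-g'[u_*]$ and $b-\tau g'[U_0]$ tend to zero uniformly in probability. Continuity of $F_T$ on cones and convergence of Riemann sums now give (18). This completes case (S).

In case (F) it remains to optimize over slidings. List the fields $Z$ periodically as $Z_1,Z_2,\dots$, and put

$$\psi_p(x,t)=f_T\big(x,\exp(t_pZ_p)\cdots\exp(t_1Z_1)U_0(x)\big),\qquad t\in[-p,p]^p.$$

This function is continuous, since the flows change the slope by a bounded factor. The fields vanish at critical points and span the tangent space of the level set at all other points. Their orbits are therefore open in the noncritical part of a level set, and the orbit of $U_0(x)$ is $\mathcal L(x)$. Thus $\min_t\psi_p(x,t)$ decreases boundedly to $f_T^*(x)$.

For fixed $p$, uniform continuity provides a nearly minimizing step function $t(x)$. It can be approximated in measure by functions with values in $[-p,p]^p$ and components in a fixed countable, uniformly dense subset of $C_c^\infty(D)$. So there is a deterministic sequence of slidings $\Phi_i$ such that $\inf_i\mathcal E_T(\Phi_i(\cdot,U_0))=\mathcal E_T^*$ for every continuous $U_0$. Apply (18) to finitely many of them and let their number increase. □

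**6. The limit of the posterior distribution.** We can now state the main results. Say that $\varphi_q(u)\to0$ *under* $P_T^y$ if $P_T^y\{\varphi_q>\varepsilon\}\to0$ in probability for every $\varepsilon>0$.

Call $g$ *single-peaked* if, for every $x\in\overline D$, each level set of $g(x,\cdot)$ either consists entirely of critical points, or is connected and contains none. Let

$$\Gamma_T=\{(x,z)\in\overline D\times R^n:\ z\text{ minimizes }f_T(x,\cdot)\}.$$

THEOREM 1. *Assume* (F), *let $g$ be single-peaked, and let $T\ge0$. Then*

$$\frac1q\sum_{i=1}^q1\wedge\operatorname{dist}\big((x_i,u(x_i)),\Gamma_T\big)\to0\qquad\text{under }P_T^y.$$

*Suppose $a_0=|g'[U_0](x)|>0$, and let $[a_-,a_+]$ be the range of the slope on the level set of $g(x,\cdot)$ through $U_0(x)$.*

(a) *If $T<\theta$, or if $T=\theta$ and $\tau>0$, then $f_T(x,\cdot)$ is minimized exactly at the points of this level set with slope $a_+$.*

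(b) *If $T>\theta$, it is minimized exactly at the points of this level set whose slope is the element of $[a_-,a_+]$ nearest to*

$$\tau a_0\sqrt{(1-\theta)/(T-\theta)}.$$

*This slope is $a_-$ when $\tau=0$, and $a_0$ when $T=\tau=1$.*

THEOREM 2. *Assume* (S), *let $g$ be any smooth, compactly supported sensor, and let $T\ge0$. Let $\mathcal M_T$ be the set of minimizers of*

$$\frac\lambda2B(u,u)+\kappa\Big(T-\frac d{2m}\Big)\int_D|g'(x,u(x))|^{d/m}dx$$

*over $\{u\in V:g[u]=g[u_0]\}$. Then the distance from $u$ to $\mathcal M_T$ in the supremum norm tends to zero under $P_T^y$. In particular, at $T=d/2m$ the posterior concentrates on the compatible fields of least energy.*

PROOF OF THEOREMS 1 AND 2. For $T>0$, Propositions 1 and 2 give

$$P_T^y\{\mathcal E_{T,s}>\mathcal E_T^*+\varepsilon\}\le\exp\{-\varepsilon\omega/T+o_P(\omega)\}.$$

For $T=0$ they show that the same quantity vanishes with probability tending to one. Choose $s_q\to0$ so slowly that the sets

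$$\mathcal A_q=\{u:\mathcal E_{T,s_q}(u)\le\mathcal E_T^*+s_q\}$$

satisfy $P_T^y(\mathcal A_q)\to1$ in probability. It is then enough to fix $U_0$ and prove each convergence for an arbitrary sequence $u_q\in\mathcal A_q$.

Consider case (F), and add a point at infinity to $R^n$. The functions $f_{T,s}$, $f_T$ and $1\wedge\operatorname{dist}(\cdot,\Gamma_T)$ do not depend on $z$ for large $|z|$, so they extend to this point. Let $\nu$ be a limit point of the empirical measures of the pairs $(x_i,u_q(x_i))$. Its first marginal is Lebesgue measure. By monotonicity in $s$ and continuity, $\int f_{T,s}\,d\nu\le\int f_T^*\,dx$ for each $s$. Monotone convergence gives

$$\int f_T\,d\nu\le\int_Df_T^*\,dx.\tag{22}$$

If $g$ is single-peaked, then $f_T^*(x)=\min_zf_T(x,z)$. Indeed, either $\mathcal L(x)$ is the whole level set, which is then compact, or $f_T(x,\cdot)$ vanishes on that set. So (22) forces $f_T=f_T^*$ almost everywhere with respect to $\nu$. The truncated distance to $\Gamma_T$ therefore has zero integral, which proves the convergence in Theorem 1. Parts (a) and (b) follow from

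$$\partial_aF_T(a,b)=2\theta a^{2\theta-3}\big[(T-\theta)a^2-(1-\theta)b^2\big].\tag{23}$$

Consider case (S). The functions $f_{T,s}$ are bounded below uniformly in $s$, so $B_{s_q}(u_q)$ is bounded. Hence there are $v_q\in V$ with

$$\|u_q-v_q\|_\infty\to0,\qquad B(v_q,v_q)\le B_{s_q}(u_q)+o(1).$$

Every subsequence has a further subsequence along which $v_q$ converges, weakly in $V$ and uniformly, to some $v$. Lower semicontinuity of $B$ and monotonicity of $f_{T,s}$ give $\mathcal E_T(v)\le\mathcal E_T^*$. Since $\tau=0$, this means that $v\in\mathcal M_T$. □

The definition of $\mathcal A_q$ also gives $\langle\Delta^2\rangle\le Cs_q$ on that set. Thus the image is restored consistently, for every sensor and temperature considered here. For the field itself we have the following.

COROLLARY 1. *Assume* (F), *or assume* (S) *with $u_0=0$. Let $g$ be any smooth, compactly supported sensor, and let*

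$$T\ne\theta+(1-\theta)\tau^2.$$

*Consider the event that, for some $x\in D$, the point $U_0(x)$ is noncritical and the slope has a nonzero derivative there in a direction tangent to the level set. On this event there is $\varepsilon_0=\varepsilon_0(U_0)>0$ such that*

$$P_T^y\big\{\langle1\wedge|u-U_0|\rangle<\varepsilon_0\big\}\to0\qquad\text{in probability}.$$

PROOF. The condition on the slope holds on an open set of points $x$. In case (F), (23) gives $\partial_aF_T(a_0,\tau a_0)\ne0$, so $f_T^*(x)<f_T(x,U_0(x))$ on that set. If some subsequence $u_q\in\mathcal A_q$ had $\langle1\wedge|u_q-U_0|\rangle\to0$, its limit $\nu$ would be carried by the graph of $U_0$. This contradicts (22), whose proof did not use single-peakedness.

In case (S), choose one of the fields $Z$ and a small ball in $D$ on which $Z|g'|$ is nonzero at $z=0$. Let $\chi\ge0$ be a nonzero smooth function supported in this ball. The fields $u_t(x)=\exp(t\chi(x)Z)0$ satisfy the constraint of Theorem 2 and have energy $O(t^2)$. The second term of the functional has a nonzero derivative in $t$ at $t=0$. So the compact set $\mathcal M_T$ does not contain 0, and Theorem 2 applies. □

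REMARK. We return to the example of the introduction. Take $d=n=m=2$ and a fixed prior, so that $\theta=1/2$. Let

$$r_0(x)=\phi\Big(\frac{(x^{(1)}-1/2)^2}{\alpha_1^2}+\frac{(x^{(2)}-1/2)^2}{\alpha_2^2}\Big),\qquad0<\alpha_2<\alpha_1<\tfrac12,$$

where $\phi$ is smooth, $\phi'<0$ on $[0,1)$ and $\phi=0$ on $[1,\infty)$. The sensor $r_0(x+z)/\sigma$ is single-peaked. On each level ellipse its slope is least on the major axis and greatest on the minor axis.

Suppose $U_0=0$. By Theorem 1, for any $\varepsilon>0$, the map $x+u(x)$ sends all but a vanishing fraction of the pixels of the object to within $\varepsilon$ of the major axis if $T>1/2$, and of the minor axis if $T<1/2$. The process of Amit and Piccioni (1991) samples the first regime, while the MAP estimator belongs to the second.

Suppose instead that $U_0$ is drawn from the prior, and consider the pixels for which $x+U_0(x)$ lies in the object. The level and the slope determine a point up to reflection in the two axes. So the ordinary posterior recovers $x+U_0(x)$ up to these reflections at most such pixels, although it sees only one scalar image. The MAP estimator still sends most of them to the minor axis.
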